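\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cop}{\mathcal{COP}(p)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{A Short Proof of the Maximal Clique Representation of the Zeros of a Copositive Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zeros of a copositive matrix are governed by a graph on its minimal zeros. Kostyukova and Tchemisova proved that the set of normalized zeros is the union of the polytopes spanned by the maximal cliques of this graph, and that this is the only way to write it as a union of the least possible number of polytopes.

We give a short, self-contained proof of this theorem. The parallelogram law splits every zero into minimal ones, and one midpoint argument gives both minimality and uniqueness. The proof applies without change when the competing polytopes are replaced by arbitrary closed convex sets.
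\end{abstract}

\section{Introduction}

A real symmetric matrix $X$ is {\it copositive} if $t^\top Xt\geq 0$ whenever the entries of $t$ are non-negative. Such matrices form a convex cone, and many hard problems can be written as linear optimization problems over this cone \cite{Dur}. Graph theory supplies several of them, the computation of the stability number being a standard example \cite{Klerk}.

Much of what is known about the boundary of this cone comes from {\it zeros}, the nonzero non-negative vectors at which the quadratic form vanishes. Dickinson \cite{Dickinson} described them through the kernels of positive semidefinite principal submatrices. Hildebrand \cite{H} introduced {\it minimal zeros}, those whose supports are minimal under inclusion. He proved that there are finitely many up to scaling and that every zero is a sum of them.

Kostyukova and Tchemisova \cite{KT}, continuing their work \cite{KT21}, associated with $X$ its {\it minimal zeros graph}. Their main theorem consists of Propositions 3 and 4 of \cite{KT} (we refer throughout to the version of October 2024). It states that the polytopes spanned by the maximal cliques of this graph have the set of normalized zeros as their union, that no smaller family of polytopes has this union, and that no other family of the same size has it. The representation was later applied to faces of the completely positive cone \cite{KT26}. Maximal cliques play a similar role for the equilibria of a bimatrix game \cite{Avis}.

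Our purpose is to simplify the proof of this theorem. The only earlier proof of the whole statement that we know is the one in \cite{KT}. It builds on Hildebrand's results and then compares two representations through the vertices, barycentres and coordinate supports of their polytopes. We replace the first stage by one use of the parallelogram law. In the second stage we follow the weights that a zero puts on the minimal zeros, rather than its coordinates, so that the maximality of a clique can be applied directly. No result on copositive matrices or polyhedra is assumed.

Section 2 fixes the notation and poses the problem. Section 3 decomposes zeros into minimal zeros. Section 4 proves the theorem, in the form of Propositions \ref{P1} and \ref{P2}. Section 5 compares the argument with the earlier one, records the ideas it borrows, and gives an example.

\section{Problem statement and notation}

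Let $P:=\{1,\dots,p\}$, let $e_k$, $k\in P$, be the unit vectors of $\mathbb R^p$, and write $\cop$ for the cone of copositive $p\times p$ matrices. Inequalities between vectors are understood entrywise. The {\it support} $\supp(t)$ of a vector $t\geq{\bf 0}$ is the set of indices of its positive entries.

We fix $X\in\cop$ and put
$$q(t):=t^\top Xt,\quad T:=\{t\in\mathbb R^p: t\geq{\bf 0},\ \|t\|_1=1\},\quad T_0:=\{t\in T: q(t)=0\}.$$
A {\it zero} of $X$ is a vector $t\geq{\bf 0}$, $t\neq{\bf 0}$, with $q(t)=0$. It is {\it normalized} if $t\in T_0$, and {\it minimal} if no zero has its support strictly contained in $\supp(t)$. We assume that $T_0\neq\emptyset$, since otherwise there is nothing to represent.

A {\it representation} of $T_0$ is an equality
\begin{equation}\label{rep}
T_0=\bigcup_{m\in\widetilde S}C(m),
\end{equation}
where $\widetilde S$ is finite and the sets $C(m)$ are polytopes. It is {\it minimal} if $|\widetilde S|$ is as small as possible. The problem is to exhibit a minimal representation and to show that it is unique up to renumbering.

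\section{Decomposing a zero into normalized minimal zeros}

The next statement is due to Hildebrand (\cite{H}, Corollaries 3.4 and 3.6). We prove it directly from the definitions.

\begin{lemma}\label{L1}
A matrix $X\in\cop$ has finitely many normalized minimal zeros, and every point of $T_0$ is a convex combination of them.
\end{lemma}

{\bf Proof.} Let $t$ be a zero, and let $\tau$ be any normalized minimal zero with $\supp(\tau)\subseteq\supp(t)$; one exists because $\supp(t)$ is finite. Put
$$\lambda:=\min\{t_k/\tau_k: k\in\supp(\tau)\}>0.$$
Then $t-\lambda\tau\geq{\bf 0}$ and $\supp(t-\lambda\tau)\subsetneq\supp(t)$. By the parallelogram law,
\begin{equation}\label{par}
q(t-\lambda\tau)+q(t+\lambda\tau)=2q(t)+2\lambda^2q(\tau)=0.
\end{equation}
Both terms on the left are non-negative by copositivity, so both vanish. Hence $t-\lambda\tau$ is either ${\bf 0}$ or a zero with a smaller support than $t$.

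By induction on $|\supp(t)|$, every zero $t$ is therefore a non-negative combination of normalized minimal zeros. Summing the entries shows that the coefficients add up to $1$ when $t\in T_0$.

If $t$ is itself minimal and normalized, then $t-\lambda\tau$ must be ${\bf 0}$, and so $t=\tau$. Thus distinct normalized minimal zeros have distinct supports, and their number is finite. $\ \Box$

\section{The minimal representation of the set of all normalized zeros}

Let $\tau(j)$, $j\in J$, be the distinct normalized minimal zeros of $X$. Since $q(\tau(j))=0$ and $X$ is copositive, we have
\begin{equation}\label{b}
b_{ij}:=\tau(i)^\top X\tau(j)=\tfrac12\, q\big(\tau(i)+\tau(j)\big)\geq0,\qquad b_{jj}=0\qquad \forall\, i,j\in J.
\end{equation}
The {\it minimal zeros graph} $G(X)$ has vertex set $J$, and distinct vertices $i,j$ are adjacent when $b_{ij}=0$. A {\it clique} is a set of pairwise adjacent vertices; singletons are cliques. Let $J(s)$, $s\in S$, be the distinct cliques that are maximal under inclusion.

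\begin{remark}
In \cite{KT}, adjacency is first defined by the inclusion $\supp(\tau(i))\subseteq M(j):=\{k\in P: e_k^\top X\tau(j)=0\}$. As noted there, this gives the same graph. Indeed, $0\leq q(\tau(j)+\varepsilon e_k)/\varepsilon=2e_k^\top X\tau(j)+\varepsilon X_{kk}$ for all $\varepsilon>0$, so $X\tau(j)\geq{\bf 0}$. Hence $b_{ij}=\sum_{k}\tau_k(i)\,e_k^\top X\tau(j)$ vanishes exactly when $\supp(\tau(i))\subseteq M(j)$.
\end{remark}

By a {\it weight vector} we mean a vector $\alpha=(\alpha_j,\ j\in J)\geq{\bf 0}$ with $\sum_j\alpha_j=1$. It determines the point $t(\alpha):=\sum_{j}\alpha_j\tau(j)\in T$. Different weight vectors may determine the same point; this does not affect what follows. By (\ref{b}), all terms of the sum $q(t(\alpha))=\sum_{i,j}\alpha_i\alpha_jb_{ij}$ are non-negative, and therefore
\begin{equation}\label{key}
t(\alpha)\in T_0\quad\Longleftrightarrow\quad\supp(\alpha)\mbox{ is a clique of }G(X).
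\end{equation}

\begin{proposition}\label{P1}
For $X\in\cop$, the maximal cliques of $G(X)$ give the representation
\begin{equation}\label{main}
T_0=\bigcup_{s\in S}T_0(s),\quad\mbox{where }\ T_0(s):=\conv\{\tau(j),\ j\in J(s)\}.
\end{equation}
\end{proposition}

{\bf Proof.} By Lemma \ref{L1} and (\ref{key}), the set $T_0$ consists of the points $t(\alpha)$ for which $\supp(\alpha)$ is a clique, that is, a subset of some $J(s)$. $\ \Box$

\vspace{2mm}

To compare (\ref{main}) with other representations, consider the points that use every vertex of a maximal clique:
$$R(s):=\{t(\alpha):\ \supp(\alpha)=J(s)\},\quad s\in S.$$
The set $R(s)$ is nonempty. It is dense in $T_0(s)$, because every weight vector supported in $J(s)$ is a limit of weight vectors with support exactly $J(s)$.

\begin{lemma}\label{L2}
If a convex set $C\subseteq T_0$ meets $R(s)$, then $C\subseteq T_0(s)$, and $C$ meets no $R(\bar s)$ with $\bar s\neq s$.
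\end{lemma}

{\bf Proof.} Choose $\alpha$ with $t(\alpha)\in C$ and $\supp(\alpha)=J(s)$, and let $\beta$ be any weight vector with $t(\beta)\in C$. The midpoint $t\big(\frac{\alpha+\beta}{2}\big)$ lies in $C\subseteq T_0$, so $J(s)\cup\supp(\beta)$ is a clique by (\ref{key}). Since $J(s)$ is maximal,
$$\supp(\beta)\subseteq J(s).$$
By Lemma \ref{L1}, every point of $C$ has the form $t(\beta)$, and so $C\subseteq T_0(s)$. If $C$ meets $R(\bar s)$, we can take $\beta$ with support $J(\bar s)$. Then $J(\bar s)\subseteq J(s)$, which forces $\bar s=s$. $\ \Box$

\begin{proposition}\label{P2}
Let $X\in\cop$, and suppose that (\ref{rep}) holds with closed convex sets $C(m)$, for instance with polytopes. Then $|\widetilde S|\geq|S|$. If $|\widetilde S|=|S|$, then, after renumbering, $C(s)=T_0(s)$ for all $s\in S$. In particular, (\ref{main}) is the unique minimal representation of $T_0$.
\end{proposition}

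{\bf Proof.} Every $R(s)$ meets at least one $C(m)$. By Lemma \ref{L2}, every $C(m)$ meets at most one $R(s)$. Hence $|\widetilde S|\geq|S|$.

In the case of equality, every $R(s)$ meets exactly one $C(m)$, and we can renumber so that this set is $C(s)$. Then (\ref{rep}) and Lemma \ref{L2} give
$$R(s)\subseteq C(s)\subseteq T_0(s).$$
As $C(s)$ is closed and $R(s)$ is dense in $T_0(s)$, we obtain $C(s)=T_0(s)$. $\ \Box$

\vspace{2mm}

This completes the proof of the theorem. The description of the polytopes $T_0(s)$ by coordinate supports (\cite{KT}, Corollaries 3 and 4) was not needed, but it follows quickly.

\begin{corollary}
Let $P_*(s):=\bigcup_{j\in J(s)}\supp(\tau(j))$ for $s\in S$. Then
$$T_0(s)=\{t\in T_0:\supp(t)\subseteq P_*(s)\},$$
and $P_*(\bar s)\not\subseteq P_*(s)$ whenever $\bar s\neq s$.
\end{corollary}

{\bf Proof.} Every point of $T_0(s)$ is a zero supported in $P_*(s)$. Conversely, let $t\in T_0$ be supported in $P_*(s)$, and take $c\in R(s)$. Since $\supp(c)=P_*(s)$, we have $c-\lambda t\geq{\bf 0}$ for some $\lambda>0$. As in (\ref{par}), it follows that $q(c+\lambda t)=0$, that is, $c^\top Xt=0$. So the segment joining $c$ and $t$ lies in $T_0$. Applied to this segment, Lemma \ref{L2} gives $t\in T_0(s)$ and $t\notin R(\bar s)$ for $\bar s\neq s$. The points of $R(\bar s)$ are zeros with support $P_*(\bar s)$, so the second claim follows as well. $\ \Box$

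\section{Some remarks}

The argument above is simpler than the earlier one in two places.

\begin{itemize}
\item The existence of the representation is derived in \cite{KT} from the results of \cite{H}. Those rest on the positive semidefiniteness of the principal submatrix on the support of a zero, on the identification of minimal zeros with the extreme rays of a cone in its kernel, and on the generation of that cone by its extreme rays. Here identity (\ref{par}) and an induction replace all three steps.

\item For minimality and uniqueness, \cite{KT} first proves that the sets $P_*(s)$ are incomparable. It then uses barycentres and supports to construct maps $S\to\widetilde S$ and $\widetilde S\to S$, shows that they are mutually inverse when $|\widetilde S|=|S|$, and establishes two inclusions vertex by vertex. Here Lemma \ref{L2} and a count suffice. The vertices of the competing sets never appear, which is why these sets need not be polytopes.
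\end{itemize}

Several ingredients are borrowed. The expansion behind (\ref{key}), and with it the deduction of Proposition \ref{P1} from Lemma \ref{L1}, is that of \cite{KT}. Corollary 5 of that paper, by which a zero with support $P_*(s)$ lies in only one of the polytopes in (\ref{main}), is the closest precursor of Lemma \ref{L2}. Subtracting a multiple of a vector until a coordinate vanishes is the usual step in the proof of Carath\'eodory's theorem, and related subtractions occur in Lemma 3.2 of \cite{H} and Corollary 3 of \cite{KT}. Finally, it is standard to bound the size of a convex cover from below by finding points no two of which lie in a common convex subset; see, {\it e.g.}, \cite{Cibulka}.

Closedness was used only in the last line of the proof of Proposition \ref{P2}. Thus the bound $|\widetilde S|\geq|S|$ holds for arbitrary convex sets $C(m)$. For uniqueness, closedness cannot be dropped.

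\vspace{3mm}

{\bf Example.} Let
$$X=\begin{pmatrix}0&0&1\\0&0&0\\1&0&0\end{pmatrix},\qquad q(t)=2t_1t_3.$$
The normalized minimal zeros are $\tau(j)=e_j$, $j=1,2,3$, and $G(X)$ is a path with maximal cliques $\{1,2\}$ and $\{2,3\}$. The minimal representation is
$$T_0=\conv\{e_1,e_2\}\cup\conv\{e_2,e_3\}.$$
Deleting the endpoint $e_2$ from the first segment gives a different pair of convex sets with the same union.

\end{document}
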